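\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xc}{\mathcal{X}^{\square}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\tp}{\tilde p}
\newcommand{\qb}{\bar q_{\mathbf b}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The R\'enyi Decomposition for Finite-State\\
Portfolio Selection via Comparison with Cash}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a single-period market with finitely many nonnegative payoff vectors, and an investor with Constant Relative Risk Aversion (CRRA) $\rho>0$.
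Yang and Gastpar showed that the Certainty-Equivalent (CE) growth rate of a portfolio with positive wealth equals a log-partition term minus a R\'enyi divergence and a R\'enyi entropy, both of order $\rho$.
We prove this from one observation: growth rate plus divergence takes the same value for every positive payoff, so it can be read off from the payoff of cash.
The argument covers every $\rho>0$.
It takes no limit at $\rho=1$, never handles the normalizing constant of the risk-tilted law, and quotes no property of R\'enyi measures.
The projection and variational forms of the portfolio problem are then derived in full.
\end{abstract}

\section{Introduction}

The link between investment and information goes back to Kelly~\cite{Kelly}, whose gambler loses growth at a rate given by a Kullback--Leibler (KL) divergence \cite[Ch.~6]{CoverThomas}.
In \emph{portfolio selection}, one unit of wealth is split among $m$ assets in proportions $\mb b$, the assets pay a random vector $\mb X$, and the investor receives $W=\langle\mb b,\mb X\rangle$.
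A CRRA investor with risk aversion $\rho$ ranks portfolios by the CE growth rate $G_\rho(W)$, the logarithm of the sure amount that is as good as $W$.

For $\mb X$ nonnegative and finitely supported, and for $W>0$, Yang and Gastpar \cite[Thm.~1]{YG} proved that
\begin{equation}\label{eq:intro}
G_\rho(W)=-\D_\rho(\tp\|\qb)-\Ent_\rho(\tp)+\log Z_q .
\end{equation}
Here $\tp\propto p^{1/\rho}$ is a tilt of the market law $p$, and $\qb=W/Z_q$ is the normalized wealth.
They concluded that choosing an optimal portfolio amounts to a R\'enyi projection of $\tp$.
Their proof of \eqref{eq:intro} inserts a term equal to zero, rescales two sums by the normalizing constant of $\tp$, and extracts $Z_q$.
The case $\rho=1$ is reached through continuity results for R\'enyi measures.

Equivalent identities appeared earlier in other settings.
Following Campbell's coding theorem~\cite{Campbell}, Sundaresan \cite[Eqs.~(11), (25)]{Sundaresan} expressed the cost of mismatch in guessing and coding as a R\'enyi divergence between tilted laws; see also~\cite{Kumar}.
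Bleuler, Lapidoth, and Pfister \cite[Thm.~1, Prop.~2]{BLP} gave a three-term decomposition for horse betting.
It applies here if the states are taken as horses, $\qb$ as the bet, and $Z_q$ as the common odds.
Both routes identify the normalizing constant of the tilt with a R\'enyi quantity of the reciprocal order $1/\rho$.
To reach \eqref{eq:intro}, they need the further identity $\Ent_{1/\rho}(p)=\Ent_\rho(\tp)$, recorded in \cite[Sec.~6]{Bercher}.

This note gives a proof of \eqref{eq:intro} without these steps.
We regard $G_\rho(f)+\D_\rho(\tp\|f)$ as a function of an arbitrary positive payoff $f$ and observe that it is constant.
Theorem~\ref{thm:main} says only that its values at $f=\qb$ and at the cash payoff $f\equiv1$ agree.
Theorems~\ref{thm:proj} and~\ref{thm:var} then recover the other two theorems of~\cite{YG} under the same assumptions.
The statements are those of~\cite{YG}, and the relation $\tp^{\rho}\propto p$ underlies the earlier proofs as well as this one.
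Those proofs are already short; our contribution is to remove the computation around that relation.

\section{Problem Formulation}

\subsection{Notation}
Logarithms are natural, $\mb 1$ is the all-one vector, and $\Delta^{m-1}$ is the set of $\mb b\in\mathbb R_+^m$ with $\langle\mb b,\mb 1\rangle=1$.
The probability laws on a finite set $\mathcal A$ form the set $\Delta(\mathcal A)$.
The payoff vector $\mb X$ has law $p$ and finite support $\X\subset\mathbb R_+^m$.
A sum without an index runs over $\X$, so that $\sum pf$ means $\sum_{\mb x\in\X}p(\mb x)f(\mb x)$.
We fix $\rho\in(0,\infty)$, which is called $\rho_u$ in~\cite{YG}.

\subsection{Preliminaries}
The wealth of a portfolio $\mb b$ is the function $W(\mb x)=\langle\mb b,\mb x\rangle$.
As in~\cite{YG}, portfolios are taken from
\[
\B:=\{\mb b\in\Delta^{m-1}:\langle\mb b,\mb x\rangle>0\text{ for all }\mb x\in\X\},
\]
which we assume to be nonempty.
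The Appendix extends Theorems~\ref{thm:main} and~\ref{thm:proj} to the rest of the simplex.

\begin{defn}[CRRA Utility and CE Growth Rate]\label{def:G}
For $\rho\ne1$, $w>0$, and $f:\X\to(0,\infty)$, let
\[
u(w):=\frac{w^{1-\rho}}{1-\rho},\qquad
G_\rho(f):=\frac1{1-\rho}\log\sum pf^{1-\rho}.
\]
For $\rho=1$, let $u(w):=\log w$ and $G_1(f):=\sum p\log f$.
\end{defn}

Thus $u$ is strictly increasing and strictly concave, and
\begin{equation}\label{eq:CE}
\E_p[u(W)]=u\bigl(e^{G_\rho(W)}\bigr).
\end{equation}

\begin{defn}[Symmetric Covering Set \cite{YG}]
A \textbf{symmetric covering set} is a finite set $\Xc$ with $\X\subseteq\Xc\subset\mathbb R_+^m$ whose elements add up to $\gamma\mb 1$ for some number $\gamma$.
\end{defn}

The construction in~\cite{YG} reflects every payoff vector.
One added vector is enough.

\begin{exam}\label{ex:cover}
Let $\mb s:=\sum_{\mb x\in\X}\mb x$ and take $\gamma>2\max_i s_i$.
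Every coordinate of $\gamma\mb 1-\mb s$ exceeds $\max_i s_i$, so this vector is nonnegative and is not in $\X$.
Adding it to $\X$ gives a symmetric covering set.
\end{exam}

From now on, $\Xc$ is an arbitrary symmetric covering set.

\begin{defn}[Tilted and Portfolio-Induced Laws \cite{YG}]
The \textbf{risk-tilted law} $\tp$ is the probability law proportional to $p^{1/\rho}$, set to zero outside $\X$.
For $\mb b\in\B$, the \textbf{portfolio-induced law} on $\Xc$ is
\[
\qb(\mb x):=\frac{\langle\mb b,\mb x\rangle}{Z_q},\qquad
Z_q:=\sum_{\mb x\in\Xc}\langle\mb b,\mb x\rangle>0 .
\]
\end{defn}

\begin{defn}[R\'enyi Divergence and Entropy \cite{Renyi,vEH}]\label{def:D}
For $r\in\Delta(\X)$, a function $f$ that is positive on $\X$, and $\rho\neq1$, let
\begin{align*}
\D_\rho(r\|f)&:=\frac1{\rho-1}\log\sum r^\rho f^{1-\rho},\\
\Ent_\rho(r)&:=\frac1{1-\rho}\log\sum r^\rho .
\end{align*}
At order one, $\D(r\|f)=\D_1(r\|f):=\sum r\log(r/f)$ and $\Ent_1(r):=-\sum r\log r$, with $0\log0=0$.
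\end{defn}

If $f$ is a law on $\Xc$, this is the usual divergence on $\Xc$, since points where $r$ vanishes contribute nothing.
We use the same formula when $f$ is not normalized.

\section{Main Results}

We begin with the decomposition, from which the other results follow.

\begin{theo}[Decomposition of the CE Growth Rate {\cite[Thm.~1]{YG}}]\label{thm:main}
Let $\mb X$ have finite support in $\mathbb R_+^m$.
For every $\rho\in(0,\infty)$ and every $\mb b\in\B$,
\begin{equation}\label{eq:main}
G_\rho(W)=-\D_\rho(\tp\|\qb)-\Ent_\rho(\tp)+\log Z_q .
\end{equation}
\end{theo}

\begin{remark}[Entropy and cash]
Definition~\ref{def:D} displays the familiar fact that entropy is minus the divergence to the counting measure: $\Ent_\rho(\tp)=-\D_\rho(\tp\|1)$.
Read as a payoff, the counting measure is cash, which pays $1$ in every state and has growth rate $0$.
Cash need not be one of the assets.
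\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $f:\X\to(0,\infty)$, the definitions give
\begin{equation}\label{eq:key}
G_\rho(f)+\D_\rho(\tp\|f)=
\begin{cases}
\dfrac1{1-\rho}\log\dfrac{\sum p\,f^{1-\rho}}{\sum\tp^{\rho}f^{1-\rho}},&\rho\ne1,\\[2.2ex]
\sum p\log p,&\rho=1.
\end{cases}
\end{equation}
This does not depend on $f$, because $\tp^\rho\propto p$.
Equating the left-hand side at $f=\qb=W/Z_q$ and at $f\equiv1$ gives
\[
G_\rho(W)-\log Z_q+\D_\rho(\tp\|\qb)=0-\Ent_\rho(\tp).\qedhere
\]
\end{proof}

Discarding the divergence gives the bound of \cite[Cor.~1]{YG}.

\begin{coro}
For every $\rho\in(0,\infty)$ and $\mb b\in\B$,
\[
\E_p[u(W)]\le u\bigl(Z_q\,e^{-\Ent_\rho(\tp)}\bigr),
\]
with equality if and only if $\qb=\tp$.
\end{coro}

\begin{proof}
By Definition~\ref{def:D} and Jensen's inequality,
\[
u\bigl(e^{-\D_\rho(\tp\|\qb)}\bigr)=\sum\tp\;u(\qb/\tp)\le u\Bigl(\sum\qb\Bigr)\le u(1).
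\]
Hence $\D_\rho(\tp\|\qb)\ge0$.
Equality holds exactly when $\qb/\tp$ is constant on $\X$ and $\sum\qb=1$, that is, when $\qb=\tp$.
Now apply \eqref{eq:CE} and \eqref{eq:main}.
\end{proof}

The symmetry of $\Xc$ has played no part so far.
It enters the next proof by making $Z_q$ the same for all portfolios.

\begin{theo}[Information Projection {\cite[Thm.~2]{YG}}]\label{thm:proj}
Let $\mb X$ have finite support in $\mathbb R_+^m$, and let $\Xc$ be any symmetric covering set.
For every $\rho\in(0,\infty)$,
\[
\argmax_{\mb b\in\B}\E_p[u(W)]=\argmin_{\mb b\in\B}\D_\rho(\tp\|\qb).
\]
\end{theo}

\begin{proof}
For every $\mb b$ we have $Z_q=\langle\mb b,\gamma\mb 1\rangle=\gamma$.
By \eqref{eq:CE} and \eqref{eq:main},
\begin{equation}\label{eq:mono}
\E_p[u(W)]=u\bigl(\gamma\,e^{-\Ent_\rho(\tp)}\,e^{-\D_\rho(\tp\|\qb)}\bigr),
\end{equation}
which is a fixed, strictly decreasing function of $\D_\rho(\tp\|\qb)$.
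\end{proof}

The last theorem of~\cite{YG} rests on a variational formula for R\'enyi divergence \cite[Thm.~1]{Shayevitz}, \cite[Thm.~30]{vEH}.
We include the standard argument for completeness and claim no novelty for it.
For $\rho\ne1$ and $r\in\Delta(\Xc)$, put
\[
J(r,\mb b):=\frac{\rho}{1-\rho}\D(r\|\tp)+\D(r\|\qb).
\]
If $r$ has mass outside $\X$, then $\D(r\|\tp)=\infty$.
As usual, $J$ is then taken to be $+\infty$ for $\rho<1$ and $-\infty$ for $\rho>1$.

\begin{theo}[Variational Form {\cite[Thm.~3]{YG}}]\label{thm:var}
Under the assumptions of Theorem~\ref{thm:proj}, the set of maximizers of $\E_p[u(W)]$ over $\B$ is
\[
\begin{cases}
\argmin_{\mb b\in\B}\ \max_{r\in\Delta(\Xc)}J(r,\mb b),&\rho>1,\\
\argmin_{\mb b\in\B}\ \D(p\|\qb),&\rho=1,\\
\argmin_{\mb b\in\B}\ \min_{r\in\Delta(\Xc)}J(r,\mb b),&\rho<1.
\end{cases}
\]
For $\rho\neq1$ and fixed $\mb b\in\B$, the unique inner optimizer is the law $r^\star\propto\tp^\rho\qb^{\,1-\rho}$ on $\X$.
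\end{theo}

\begin{proof}
The case $\rho=1$ is Theorem~\ref{thm:proj}.
For $\rho\ne1$, only laws $r$ carried by $\X$ can be optimal.
On $\X$,
\[
\log r^\star=\rho\log\tp+(1-\rho)\log\qb+(1-\rho)\D_\rho(\tp\|\qb).
\]
Subtract this from $\log r$, average under $r$, and divide by $1-\rho$ to obtain
\[
J(r,\mb b)=\D_\rho(\tp\|\qb)+\frac{\D(r\|r^\star)}{1-\rho}.
\]
The KL divergence between two laws is nonnegative and vanishes only when they coincide \cite[Thm.~2.6.3]{CoverThomas}.
So the inner optimum equals $\D_\rho(\tp\|\qb)$ and is attained only at $r^\star$.
Theorem~\ref{thm:proj} finishes the proof.
\end{proof}

\section{Numerical Example}

Let $\X=\{(2,1),(1,3)\}$, $p=(\frac45,\frac15)$, and $\rho=2$.
Then $\tp=(\frac23,\frac13)$, and cash gives
\[
G_2(1)+\D_2(\tp\|1)=0+\log\tfrac59 .
\]
Example~\ref{ex:cover} with $\gamma=9$ adds the vector $(6,5)$.
The portfolio $\mb b=(\frac12,\frac12)$ has $W=(\frac32,2)$ on $\X$ and $\qb=(\frac16,\frac29,\frac{11}{18})$ on $\Xc$.
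It gives the same total:
\[
G_2(\qb)+\D_2(\tp\|\qb)=\log\tfrac{10}{57}+\log\tfrac{19}{6}=\log\tfrac59 .
\]

\section{Discussion}

The arguments in \cite{YG,BLP,Sundaresan} keep a probability law in the second argument of the divergence, and they carry the normalizing constant of $\tp$ until it can be recognized as an information measure.
In \eqref{eq:key} the second argument is any positive payoff.
The divergence term and the entropy term then become two values of one function, and the constant is never needed.
Neither is the reciprocal order $1/\rho$.
Since \eqref{eq:key} is checked directly at $\rho=1$, we also avoid a limit in which the order and the law $\tp$ move together.

The one remaining ingredient, $\tp^\rho\propto p$, is necessary for the sum to be constant.
Suppose that $G_\rho(f)+\D_\rho(r\|f)$ is independent of $f$ for some $r\in\Delta(\X)$.
If $\rho\ne1$, the linear forms $\sum pg$ and $\sum r^\rho g$ have a constant ratio over all positive $g=f^{1-\rho}$, so $r^\rho\propto p$.
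If $\rho=1$, the sum $\sum(p-r)\log f$ is constant, so $r=p$.
In both cases $r=\tp$, so the tilt can be derived from this requirement and need not be guessed.

This note concerns the three theorems of~\cite{YG} and their corollary.
It does not address the algorithms, experiments, or local convergence analysis of that paper.

\appendix[Portfolios Whose Wealth Can Vanish]

Portfolios $\mb b\in\Delta^{m-1}\setminus\B$ are excluded in~\cite{YG}, but Theorems~\ref{thm:main} and~\ref{thm:proj} extend to them.
Set $\log0=-\infty$, $u(0)=\lim_{w\downarrow0}u(w)$, and $0^{1-\rho}=\infty$ for $\rho>1$.
Since $\B$ is nonempty, $Z_q=\gamma>0$, so $\qb$ is still defined.

If $\rho<1$ and $W$ is not identically zero on $\X$, both sums in \eqref{eq:key} are positive and finite at $f=\qb$, and the proof of Theorem~\ref{thm:main} is unchanged.
In every other case, $G_\rho(W)=-\infty$ and $\D_\rho(\tp\|\qb)=+\infty$, so both sides of \eqref{eq:main} equal $-\infty$.
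Equations \eqref{eq:CE} and \eqref{eq:mono} remain valid, and $u$ is strictly increasing on $[0,\infty)$.
Theorem~\ref{thm:proj} therefore holds with $\Delta^{m-1}$ in place of $\B$.

\end{document}
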